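# An Information-Budget Characterization of Multi-Stage Sample Robust Optimization

Claude

*Autonomous unpublished manuscript*

Sample robust optimization addresses a multi-stage linear problem by averaging worst-case costs over balls around $N$ historical sample paths. Its guarantees describe the limit $N\to\infty$ with the number of stages $T$ fixed. We ask what it computes before that limit is reached. For problems with complete recourse and bounded stage costs, we show that the data act as an information budget. The optimal value is approximated by a game played under the true distribution, in which the decision maker is shown the entire nominal path once the adversary has leaked $\log N$ nats about it. This holds for every norm and every correlation structure, with an error of order $\sqrt{T\log T}$ that cannot be improved. For a class of stationary processes, we deduce the exact cost per stage when $\log N$ is proportional to $T$. For smooth Markov processes, we show that near-optimal decision rules perform well out of sample for an explicit number of stages and are undetermined afterwards. As a result, the constant in the standard choice of radius, which plays no role at a fixed horizon, has a critical value given by the entropy rate.

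*Key words:* multi-stage stochastic programming; sample robust optimization; Wasserstein ambiguity sets; information relaxation; rate-distortion theory.

## 1. Introduction

In a stochastic multi-stage problem, one chooses a non-anticipative decision rule $x$ to minimize an expected cost $\mathbb E[F(x,\xi)]$, where $\xi=(\xi_1,\dots,\xi_T)$ is revealed one stage at a time. In applications, the distribution of $\xi$ is often known only through sample paths $\hat\xi^1,\dots,\hat\xi^N$. Minimizing the sample average then fails for continuous distributions: the first observation identifies the sample path, and the decision rule can read off the future. Bertsimas et al. (2018, 2023) repaired this by solving

$$\underset{x}{\text{minimize}}\quad \frac1N\sum_{j=1}^N\ \sup_{\|\zeta-\hat\xi^j\|\le\epsilon}F(x,\zeta),$$

an approach known as sample robust optimization. With $d$ uncertain parameters per stage, they proved asymptotic lower and upper bounds on its optimal value for the radius $\epsilon=\kappa N^{-1/(dT+1)}$, where $\kappa>0$ is arbitrary.

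These guarantees take effect slowly. The out-of-sample bound in Bertsimas et al. (2018, Theorem 4) has the error factor $N^{-1/((dT+1)(dT+2))}\log N$, which diverges when $\log N$ grows in proportion to $T$. Their experiments, with eight or ten stages and at most a thousand paths, have $\log N<T$. In this range, the balls are meant to prevent the decision rule from anticipating the future, but it is not known how far they succeed. This raises a basic question: *which problem does sample robust optimization solve when the horizon is not negligible compared with $\log N$?*

Subsequent work has gone in other directions. The two-stage case, where this kind of anticipation does not arise, is analyzed by Bertsimas et al. (2022) and Dai and Ho (2026). Concentration in the $\infty$-Wasserstein distance (García Trillos and Slepčev 2015) gives sufficient radii, with constants that depend on the dimension. Rates of order $N^{-1/(dT)}$ are known for methods based on the nested distance (Backhoff et al. 2022, Gao et al. 2024), and methods designed for Markov data can do better (Park and Hanasusanto 2024). These results bound an error. We are not aware of one that determines the value of the multi-stage sample robust problem while the error is still large.

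This paper determines that value. Our results are the following.

- We give a finite-sample characterization for arbitrary distributions and norms. The sample is replaced by the true distribution and a stopping time, at which the adversary has leaked $\log N$ nats and the nominal path is revealed. We show that the order of the approximation error is optimal.
- For a class of stationary processes, we find the limit of the cost per stage as $T\to\infty$ with $(\log N)/T\to R$. It is a mixture of an information-constrained robust cost and a clairvoyant robust cost.
- For smooth Markov processes with differential entropy rate $h$, we show that the method plans correctly for about $\log N/(h+d\log\frac1{2\epsilon})$ stages, and reports the perfect-information cost for the rest. It follows that $\kappa$ has the critical value $\frac12e^{h/d}$.

Several of our ideas have precedents. Soft covering is due to Wyner (1975), and we use it as in Cuff (2013). Exponential weights with switching costs appear in Kalai and Vempala (2005) and Geulen et al. (2010). The ratio of $\log N$ to an entropy governs exact and approximate string matching (Pittel 1985, Dembo and Kontoyiannis 2002). Information-constrained transport is studied by Bai et al. (2020), used in robust optimization by Wang et al. (2021), and related to suprema over random subsets by Liu (2026). Our limit resembles the concave envelopes for repeated games with bounded entropy (Neyman and Okada 2000, Gossner and Vieille 2002). In those games, a player's randomness is limited by assumption. Here the adversary randomizes freely and may tailor its perturbations to the whole data set, so the information constraint has to be derived.

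Section 2 describes the setting. Sections 3, 4, and 5 present the three results in turn, and Section 6 concludes. The proofs are in the electronic companion.

**Notation.** We write $[N]=\{1,\dots,N\}$, $[a]_+=\max\{a,0\}$, and $\zeta_{s:t}=(\zeta_s,\dots,\zeta_t)$. The indicator function is $\mathbb I\{\cdot\}$, and logarithms are natural unless a base is shown. A statement about the data holds with probability at least $p$ if it holds on a measurable event of that probability.

## 2. Problem Setting

Section 2.1 specifies the class of multi-stage problems, and Section 2.2 recalls the sample robust formulation.

### 2.1. Multi-Stage Problems with Complete Recourse

The uncertainty in each stage lies in a compact set $Y\subseteq[0,1]^d$, and $\Xi\equiv Y^T$. The decision in each stage lies in a nonempty polytope $X$. A *decision rule* $x$ is a sequence of Borel maps $x_t:Y^{t-1}\to X$. Its cost on a path $\zeta\in\Xi$ is

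$$F(x,\zeta)\equiv\sum_{t=1}^TF_t(x,\zeta),\qquad F_t(x,\zeta)\equiv f_t\big(x_{t-1}(\zeta_{1:t-2}),\,x_t(\zeta_{1:t-1}),\,\zeta_{1:t}\big),$$

where the first argument is absent for $t=1$. We assume the following throughout.

**Assumption 1.** *Each $f_t$ takes values in $[0,1]$, is continuous and jointly convex in the decisions, and is $L$-Lipschitz in $\zeta_{1:t}$ for the $\ell_\infty$ norm.*

After scaling, this covers multi-stage linear problems in which $f_t$ is the optimal value of a recourse problem that is always finite. In inventory control, for instance, $x_t$ is the stock level after ordering. The function $f_t$ charges for the order $x_t-x_{t-1}+\zeta_{t-1}$ and for the surplus or backlog $x_t-\zeta_t$. Orders that are negative or exceed capacity must be priced rather than forbidden. Section 3.2 explains why a restriction of this kind is needed.

### 2.2. Sample Robust Optimization

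Let $\xi,\hat\xi^1,\dots,\hat\xi^N$ be independent with a common distribution $\mathbb P$ on $\Xi$. Fix a norm on $\mathbb R^{dT}$, scaled so that $\|\cdot\|\le\|\cdot\|_\infty$, and a radius $\epsilon>0$. With $\mathcal U^j\equiv\{\zeta\in\Xi:\|\zeta-\hat\xi^j\|\le\epsilon\}$, the sample robust problem is

$$\hat J_N\equiv\inf_x\hat J_N(x),\qquad \hat J_N(x)\equiv\frac1N\sum_{j=1}^N\sup_{\zeta\in\mathcal U^j}F(x,\zeta).\tag{1}$$

This is Problem (1) of Bertsimas et al. (2018), after the recourse variables have been minimized out.

## 3. A Finite-Sample Characterization

In Section 3.1, we define a game that involves no data. In Section 3.2, we show that its value approximates $\hat J_N$.

### 3.1. A Game with an Information Budget

An *$\epsilon$-perturbation* is a Borel probability kernel $K(z\mid\xi)$ from $\Xi$ to a finite subset of $\Xi$, with $K(z\mid\xi)=0$ whenever $\|z-\xi\|>\epsilon$. It turns a nominal path $\xi\sim\mathbb P$ into a realized path $\zeta\sim K(\cdot\mid\xi)$. Let $K_t(z_{1:t}\mid\xi)$ and $Q_t(z_{1:t})$ be the conditional and unconditional probabilities that $\zeta_{1:t}=z_{1:t}$. The information about $\xi$ leaked by stage $t$ is

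$$\imath_t\equiv\log\frac{K_t(\zeta_{1:t}\mid\xi)}{Q_t(\zeta_{1:t})}.$$

Its mean is the mutual information between $\xi$ and $\zeta_{1:t}$. Given a budget $b\in\mathbb R$, define the *revelation time*

$$\tau\equiv\min\{t\in[T]:K_t(\zeta_{1:t}\mid\xi)>e^bQ_t(\zeta_{1:t})\},$$

with $\tau=T+1$ if there is no such stage.

An *informed rule* consists of a decision rule $x^0$ and a jointly Borel family of decision rules $(x^\xi)_{\xi\in\Xi}$. It takes the decision $x^0_t(\zeta_{1:t-1})$ when $t\le\tau$, and $x^\xi_t(\zeta_{1:t-1})$ when $t>\tau$. The value of the game is

$$\Phi(b,\epsilon)\equiv\sup_{\epsilon\text{-perturbations}}\ \ \inf_{\text{informed rules}}\ \mathbb E\Big[\sum_{t=1}^Tf_t(x_{t-1},x_t,\zeta_{1:t})\Big].\tag{2}$$

The inner problem is an information relaxation in the sense of Brown et al. (2010), triggered by the adversary's own moves.

### 3.2. Main Result

**Theorem 1.** *Suppose Assumption 1 holds, and let $\delta\in(0,1]$ and $s>0$. Each of the inequalities*

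$$\hat J_N\ge\Phi(\log N-2\log T,\ \epsilon)-4-\frac{sT}{\sqrt N},$$

$$\hat J_N\le\Phi(\log N,\ \epsilon+\delta)+3\sqrt{T\log\big(3dT^2\log_2(2/\delta)\big)}+LT\delta+1+\frac{sT}{\sqrt N}$$

*holds with probability at least $1-e^{-2s^2}$.*

**Proof.** See Section EC.2. □

Take $\delta=2^{-T}$ and $N\ge T$, with $d$, $L$, and $s$ fixed. The error is then $O(\sqrt{T\log T})$ on a cost that ranges over $[0,T]$. It does not depend on the distribution, the norm, or the dimension of the decisions.

The two bounds have different explanations. Before the revelation time, many sample paths could have produced the observed history, so the sample imitates $\mathbb P$. At the revelation time, the sample path need not be identifiable, because an adversary who knows the data can hide inside an intersection of balls. However, only about $dT\log(1/\delta)$ candidates remain, and one decision rule can perform almost as well as if it knew the right one. The price of this remaining ambiguity is real.

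**Proposition 1.** *There is a constant $c>0$ such that, for all large $n$, some instance with $T=3n$, $d=1$, $L=4$, the $\ell_\infty$ norm, and $\epsilon=1/4$ has the following property. For every $N\ge T$, with probability at least $3/4$,*

$$\hat J_N\ge\Phi(b,\epsilon')+c\sqrt{T\log T}\qquad\text{for all } b\le\tfrac12n^{1/4}\text{ and }\epsilon'\in[\tfrac14,\tfrac12).$$

**Proof.** See Section EC.3. □

Section EC.3 also shows that the gap can be of order $T$ if hard constraints make a decision irreversible. Thus, complete recourse cannot simply be dropped.

## 4. The Long-Horizon Limit

We next evaluate the game for stationary problems. Section 4.1 gives the assumptions, and Section 4.2 gives the limit.

### 4.1. Preliminaries

**Assumption 2.** *The norm is $\ell_\infty$. For $t\ge2$, $f_t=f(x_{t-1},x_t,\zeta_{t-1},\zeta_t)$, and neither $f$ nor $f_1$ depends on $T$. The process $(\xi_t)_{t\ge1}$ is stationary and mixing in the sense of ergodic theory. For some $\Gamma\ge1$, the distributions $\mathbb P_t$ of $\xi_{1:t}$ satisfy $\mathbb P_{t+t'}\le\Gamma\,\mathbb P_t\otimes\mathbb P_{t'}$ for all $t,t'$.*

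This includes independent stages ($\Gamma=1$), irreducible aperiodic finite Markov chains, and hidden Markov processes driven by such chains. We set $\rho=0$ if all stages have a common cost of the form $f(x_t,\zeta_t)$, and $\rho=1$ otherwise.

For an $\epsilon$-perturbation $K$ of the $m$-stage problem, define

$$V(K)\equiv\inf_x\mathbb E[F(x,\zeta)],\qquad W(K)\equiv\mathbb E\Big[\inf_x\mathbb E[F(x,\zeta)\mid\xi]\Big],\qquad I(K)\equiv\mathbb E[\imath_m].$$

These are the optimal cost when the nominal path is hidden, the optimal cost when it is known, and the mutual information. Let $W_m\equiv\sup_KW(K)$ be the clairvoyant robust cost, and for $R\ge0$ let

$$\phi_m(R,\epsilon)\equiv\frac1m\sup_{K,\ \theta\in[0,1]}\Big\{\theta V(K)+(1-\theta)W_m:\ \theta I(K)\le mR\Big\}.\tag{3}$$

### 4.2. The Limiting Cost per Stage

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $T\to\infty$ with $(\log N)/T\to R\in(0,\infty)$. For every $m\ge1$ and $\epsilon'>\epsilon$, almost surely,*

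$$\phi_m(R,\epsilon)-\frac\rho m-3\sqrt{\frac{\log\Gamma}m}\le\liminf\frac{\hat J_N}T\le\limsup\frac{\hat J_N}T\le\phi_m(R,\epsilon')+\frac\rho m+\frac{\log\Gamma}{mR}.\tag{4}$$

*Consequently, for all but countably many $\epsilon$, the limit $\phi\equiv\lim_m\phi_m(R,\epsilon)$ exists, $\hat J_N/T\to\phi$ almost surely, and $\phi=\phi_1(R,\epsilon)$ if $\Gamma=1$ and $\rho=0$.*

**Proof.** See Section EC.4. □

In (3), the adversary spends its budget over a fraction $\theta$ of the horizon and faces a clairvoyant decision maker for the rest. Suppose every perturbation leaks at least $R_0$ nats per stage. Then, for $R\le R_0$,

$$\phi_m(R,\epsilon)=\frac{W_m}m+R\,\sup_K\frac{[V(K)-W_m]_+}{I(K)}.$$

To first order, the optimal value is therefore an affine function of $\log N$ in this range.

**Example 1.** Consider a repeated newsvendor problem with $X=[0,1]$ and stage cost $|x_t-\zeta_t|$. Demands are independent and take the values in $Y=\{0,\frac12,1\}$ with probabilities $\frac25,\frac15,\frac25$. The true optimal cost is $0.4T$. For $\epsilon\in[\frac12,1)$, Section EC.4.3 evaluates (4) and obtains

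$$\hat J_N=\min\Big\{0.5\,T,\ \ 0.3\,T+\tfrac14\log_2N\Big\}+o(T).$$

The robust problem underestimates the true cost until $N\approx2^{0.4T}$. This happens although all $N$ uncertainty sets contain the constant path $\frac12$. Overlap of the uncertainty sets is therefore not enough to prevent anticipation. □

## 5. Out-of-Sample Performance and the Choice of Radius

We now turn to small radii and to the decision rules themselves. Section 5.1 identifies the stages in which they can be trusted, and Section 5.2 applies this to the constant $\kappa$.

### 5.1. The Reliable Horizon

**Assumption 3.** *$Y=[0,1]^d$, and $(\xi_t)$ is a stationary Markov chain whose transition density $p(\cdot\mid\cdot)$ is strictly positive and Lipschitz on $Y\times Y$.*

Let $h\equiv-\mathbb E\log p(\xi_2\mid\xi_1)$ be the differential entropy rate. Let $J^*_m$ be the optimal expected cost of the $m$-stage stochastic problem, and $J^{\rm PI}_m$ its optimal expected cost under perfect information. The limits $v^*\equiv\lim J_m^*/m$ and $v^{\rm PI}\equiv\lim J^{\rm PI}_m/m$ exist (see Section EC.5.1). Define

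$$r\equiv h+d\log\frac1{2\epsilon},\qquad t^*\equiv\min\Big\{T,\frac{\log N}r\Big\},\qquad\omega\equiv\epsilon^{1/4}+\sqrt{\frac{\log(T\log(1/\epsilon))}T}+\frac s{\sqrt N}.$$

**Theorem 3.** *Suppose Assumptions 1–3 hold. There are constants $C,\epsilon_0>0$, depending only on $d$, $L$, and $p$, such that for all $T\ge2$, $N\ge1$, $\epsilon\le\epsilon_0$, and $s>0$, the following hold with probability at least $1-2e^{-2s^2}$.*

*(a) The optimal value satisfies $\big|\hat J_N-t^*v^*-(T-t^*)v^{\rm PI}\big|\le C\omega T$.*

*(b) Simultaneously for all decision rules $x$,*

$$\mathbb E_{\mathbb P}\Big[\sum_{t\le t^*}F_t(x,\xi)\Big]\le t^*v^*+\big(\hat J_N(x)-\hat J_N\big)+C\omega T.$$

*(c) If $t^*+C\omega T\le t\le T$, then a new history $\xi_{1:t}$ is the beginning of a path in $\bigcup_j\mathcal U^j$ with probability at most $2/T$.*

**Proof.** See Section EC.5. □

By part (b), every near-optimal solution of (1) is near-optimal out of sample during the first $t^*$ stages. By part (c), this cannot be extended. The objective in (1) is unaffected by decisions at histories outside the uncertainty sets, so a near-optimal rule may behave arbitrarily on almost all new paths shortly after stage $t^*$. Part (a) shows that (1) nevertheless reports the perfect-information cost for those stages.

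### 5.2. A Critical Constant

Substituting the standard radius into Theorem 3 gives the following.

**Corollary 1.** *Suppose Assumptions 1–3 hold, and let $\epsilon=\kappa N^{-1/(dT+1)}$. Define*

$$\kappa^*\equiv\tfrac12e^{h/d},\qquad\alpha\equiv d\,[\log(\kappa^*/\kappa)]_+.$$

*If $T\to\infty$ and $(\log N)/T\to R\in(0,\infty)$ with $\kappa e^{-R/d}<\epsilon_0$, then almost surely*

$$\limsup\Big|\frac{\hat J_N}T-v^*+\frac\alpha{R+\alpha}\,(v^*-v^{\rm PI})\Big|\le C\big(\kappa e^{-R/d}\big)^{1/4}.$$

**Proof.** We have $\epsilon\to\kappa e^{-R/d}$ and $r\to R+d\log(\kappa^*/\kappa)$, so $t^*/T\to R/(R+\alpha)$. Apply Theorem 3(a) with $s=N^{1/4}$, followed by the Borel–Cantelli lemma. □

Suppose that perfect information has value, so that $v^{\rm PI}<v^*$. For $\kappa\ge\kappa^*$, the error per stage decays exponentially in $R$. For $\kappa<\kappa^*$, it is optimistic and decays only like $1/R$. An error of $\eta$ per stage is thus reached with $\log N=O(T\log(1/\eta))$ in the first case, and requires $\log N$ of order $T/\eta$ in the second. Since $h\le0$ on the unit cube, the choice $\kappa=\frac12$ is always in the first case.

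## 6. Conclusion

For problems with complete recourse, $N$ sample paths act as an information budget of $\log N$ nats. Sample robust optimization is non-anticipative until the budget is spent and clairvoyant afterwards. This description yields its limiting cost, the number of stages for which its decisions are reliable, and the critical constant in its radius. The results concern this particular method and are not lower bounds for other uses of the data. Our upper bounds require convex decision sets and reversible decisions, and we do not know the corresponding characterization without these properties.

---

# Electronic Companion

## EC.1. Intermediary Results

We use two conventions. First, for $\delta\in(0,1]$, we fix a set $Y_\delta\subseteq Y$ of at most $(2/\delta)^d$ points and a Borel *rounding* map $Y\to Y_\delta$ that moves each point by at most $\delta$ in $\ell_\infty$. Paths are rounded stage by stage. Second, decision rules restricted to a finite set of paths form a compact convex set in finite dimension. Minima over such rules are attained, and the minimax theorem applies to them.

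The first lemma is a version of exponential weights with switching costs.

**Lemma EC.1.** *Let $x^1,\dots,x^M$ be decision rules, $\pi$ a probability vector on $[M]$, and $\Gamma\ge1$. There is a decision rule $\bar x$ such that, for every $\zeta\in\Xi$ and every probability vector $\nu\le\Gamma\pi$,*

$$F(\bar x,\zeta)\le\sum_i\nu_iF(x^i,\zeta)+3\sqrt{T\log\Gamma}.$$

*In particular, some rule $\bar x$ satisfies $F(\bar x,\zeta)\le\min_iF(x^i,\zeta)+3\sqrt{T\log M}$ for all $\zeta$.*

**Proof.** If $\Gamma=1$, take $\bar x=\sum_i\pi_ix^i$. Otherwise, let $\eta=\sqrt{(\log\Gamma)/T}$, and define probability vectors and decisions by

$$w_t(i)\propto\pi_i\exp\Big(-\eta\sum_{t'<t}F_{t'}(x^i,\zeta)\Big),\qquad\bar x_t=\sum_iw_t(i)\,x^i_t.$$

The weights $w_t$ depend only on $\zeta_{1:t-1}$, so $\bar x$ is a decision rule.

Since $w_t\ge e^{-\eta}w_{t-1}$, there are random indices $i\sim w_{t-1}$ and $i'\sim w_t$ that differ with probability at most $\eta$. The pair $(\bar x_{t-1},\bar x_t)$ is the mean of $(x^i_{t-1},x^{i'}_t)$. Jensen's inequality and Hoeffding's lemma give

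$$F_t(\bar x,\zeta)\le\sum_iw_t(i)F_t(x^i,\zeta)+\eta\le-\frac1\eta\log\sum_iw_t(i)e^{-\eta F_t(x^i,\zeta)}+\frac{9\eta}8.$$

Summed over $t$, the logarithmic terms telescope to $-\eta^{-1}\log\sum_i\pi_ie^{-\eta F(x^i,\zeta)}$. By $\pi\ge\nu/\Gamma$ and Jensen's inequality, this is at most $\sum_i\nu_iF(x^i,\zeta)+\eta^{-1}\log\Gamma$. This proves the first claim. For the second, take $\pi$ uniform and $\Gamma=M$. □

The second lemma is the variance calculation behind soft covering.

**Lemma EC.2.** *Let $Q$ be a probability vector on a finite set. For each $z$, let $k_z:\Xi\to[0,BQ(z)]$ be Borel with mean $\mu(z)\le Q(z)$, and let $\hat\mu(z)=\frac1N\sum_jk_z(\hat\xi^j)$. Then $\mathbb E\sum_z|\hat\mu(z)-\mu(z)|\le\sqrt{B/N}$.*

**Proof.** The variance of $\hat\mu(z)$ is at most $BQ(z)^2/N$. Take square roots and sum over $z$. □

The third lemma collects change-of-measure inequalities of the kind used by Barron (1985).

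**Lemma EC.3.** *Fix a perturbation, a stage $t$, and $u>0$.*

*(i) If $\ell\ge0$ satisfies $\mathbb E[\ell(\xi,z_{1:t})]\le1$ for each fixed $z_{1:t}$, then $\mathbb E[\ell(\xi,\zeta_{1:t})e^{-\imath_t}]\le1$. Hence $\log\ell(\xi,\zeta_{1:t})\le\imath_t+u$ with probability at least $1-e^{-u}$.*

*(ii) For any probability vector $q$, we have $\imath_t\le\log\big(K_t(\zeta_{1:t}\mid\xi)/q(\zeta_{1:t})\big)+u$ with probability at least $1-e^{-u}$.*

*(iii) $\Pr(\tau\le t)\le\Pr(\imath_t>b-u)+e^{-u}$.*

**Proof.** The expectation in (i) is at most $\sum_{z_{1:t}}Q_t(z_{1:t})\mathbb E[\ell(\xi,z_{1:t})]\le1$. For (ii), note that $\mathbb E[q(\zeta_{1:t})/Q_t(\zeta_{1:t})]\le1$. For (iii), the ratio $e^{-\imath_t}=Q_t/K_t$ is a nonnegative supermartingale for the filtration generated by $(\xi,\zeta_{1:t})$. Optional stopping gives $\mathbb E[e^{-\imath_t}\mathbb I\{\tau\le t\}]\le e^{-b}$. In each case, Markov's inequality finishes the proof. □

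We also use McDiarmid's inequality in the following form. If a function of the data changes by at most $T/N$ when one sample path is replaced, then it deviates from its mean by more than $sT/\sqrt N$ in a given direction with probability at most $e^{-2s^2}$.

## EC.2. Proof of Theorem 1 from Section 3.2

### EC.2.1. The lower bound

Let $b=\log N-2\log T$, and choose an $\epsilon$-perturbation $K$ whose inner value in (2) is at least $\Phi(b,\epsilon)-1$. Then

$$\hat J_N\ge\hat V\equiv\min_x\frac1N\sum_j\sum_zK(z\mid\hat\xi^j)F(x,z).$$

McDiarmid's inequality applies to $\hat V$, so it suffices to show that $\mathbb E\hat V\ge\Phi(b,\epsilon)-4$.

Define the optimal costs before and after the revelation time by

$$\Psi_0\equiv\min_x\mathbb E\Big[\sum_{t<\tau}F_t(x,\zeta)\Big],\qquad\Psi_1(\xi)\equiv\min_x\mathbb E\Big[\sum_{t>\tau}F_t(x,\zeta)\ \Big|\ \xi\Big].$$

Let $x^0$ attain the first minimum, and let $x^\xi$ be a Borel selection of minimizers for the second. The resulting informed rule has the stage costs of $x^0$ before stage $\tau$, and those of $x^\xi$ after stage $\tau+1$. Therefore,

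$$\Phi(b,\epsilon)-1\le\Psi_0+\mathbb E[\Psi_1(\xi)]+2.\tag{EC.1}$$

The event $\{\tau>t\}$ is determined by $(\xi,\zeta_{1:t})$. Define

$$k_{z_{1:t}}(\xi)\equiv K_t(z_{1:t}\mid\xi)\,\mathbb I\{\tau>t\}\le e^bQ_t(z_{1:t}),$$

and let $\mu_t(z_{1:t})$ and $\hat\mu_t(z_{1:t})$ be its mean and sample mean. Dropping the cost of stage $\tau$, and minimizing the earlier and later costs separately, we obtain

$$\hat V\ge\min_x\sum_t\sum_{z_{1:t}}\hat\mu_t(z_{1:t})F_t(x,z)+\frac1N\sum_j\Psi_1(\hat\xi^j)\ge\Psi_0-\sum_t\|\hat\mu_t-\mu_t\|_1+\frac1N\sum_j\Psi_1(\hat\xi^j).$$

By Lemma EC.2, the sum of the $\ell_1$ norms has mean at most $T\sqrt{e^b/N}=1$. Taking expectations and using (EC.1) proves the claim. □

### EC.2.2. The upper bound

*Step 1: Discretization.* Let $A(\xi)\equiv\{z\in Y_\delta^T:\|z-\xi\|\le\epsilon+\delta\}$ and

$$\tilde J\equiv\min_x\frac1N\sum_j\max_{z\in A(\hat\xi^j)}F(x,z).$$

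Applying a minimizer to the rounded history shows that $\hat J_N\le\tilde J+LT\delta$. McDiarmid's inequality applies to $\tilde J$, so it remains to bound $\mathbb E\tilde J$.

*Step 2: A perturbation that does not depend on the data.* By the minimax theorem, there are distributions $k_j$ on $A(\hat\xi^j)$ such that

$$\tilde J=\min_x\frac1N\sum_j\sum_zk_j(z)F(x,z).$$

We choose them as functions of the tuple $(A(\hat\xi^j))_{j\in[N]}$. This tuple takes finitely many values, so the choice is measurable.

Draw an index $J$ uniformly from $[N]$, independently of the data. Set $\xi=\hat\xi^J$ and draw $\zeta\sim k_J$. Then $\xi\sim\mathbb P$, and

$$\tilde J=\min_x\mathbb E[F(x,\zeta)\mid\text{data}].\tag{EC.2}$$

The conditional distribution of $\zeta$ given $\xi$ alone is $K(z\mid\xi)=\frac1N\sum_j\mathbb E[k_j(z)\mid\hat\xi^j=\xi]$. This is a deterministic $(\epsilon+\delta)$-perturbation. Fix $\eta>0$. For this $K$ and the budget $b=\log N$, choose an informed rule $(x^0,(x^\xi))$ whose cost $G(\xi,\zeta)$ has mean at most $\Phi(\log N,\epsilon+\delta)+\eta$.

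*Step 3: Short lists of candidates.* For each $t\in[T]$ and $z_{1:t}\in Y_\delta^t$, define

$$\mathcal L(z_{1:t})\equiv\{j\in[N]:K_t(z_{1:t}\mid\hat\xi^j)>NQ_t(z_{1:t})\}.$$

Because $K$ is deterministic, the indices belong to this list independently. By Markov's inequality, each does so with probability at most $1/N$. Hence, for any positive integer $\Lambda$,

$$\Pr\big(|\mathcal L(z_{1:t})|\ge\Lambda\big)\le\binom N\Lambda N^{-\Lambda}\le\frac1{\Lambda!}\le2^{1-\Lambda}.$$

There are at most $T(2/\delta)^{dT}$ histories. Take

$$\Lambda=\big\lceil1+2\log_2T+dT\log_2(2/\delta)\big\rceil\le3dT\log_2(2/\delta).$$

With probability at least $1-1/T$, every list then has fewer than $\Lambda$ elements.

*Step 4: Aggregation.* Fix data for which this event occurs. For $t\in[T]$ and $1\le i<\Lambda$, define a decision rule $x^{t,i}$ as follows. It follows $x^0$ through stage $t$. It then follows $x^{\hat\xi^j}$, where $j$ is the $i$th smallest element of $\mathcal L(\zeta_{1:t})$, or continues with $x^0$ if there is no such element. Together with $x^0$, these are at most $T\Lambda$ non-anticipative rules.

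If $\tau\le T$, then $J\in\mathcal L(\zeta_{1:\tau})$ by the definition of $\tau$. So on every outcome, one of these rules takes the same decisions as the informed rule. Lemma EC.1 provides a rule $\bar x$, depending only on the data, with

$$F(\bar x,\zeta)\le G(\xi,\zeta)+3\sqrt{T\log(T\Lambda)}.$$

Insert $\bar x$ into (EC.2), and use $\tilde J\le T$ for the remaining data sets. This gives

$$\mathbb E\tilde J\le\Phi(\log N,\epsilon+\delta)+\eta+3\sqrt{T\log(T\Lambda)}+1.$$

Letting $\eta\downarrow0$ completes the proof. □

## EC.3. Proof of Proposition 1 from Section 3.2

Let $Y=\{0,\frac14,\frac12,\frac34,1\}$, $X=[-1,1]$, and $\gamma=n^{-3/4}$. The stages are independent. For $i\in[n]$, they are defined as follows.

- $\xi_i$ equals $0,\frac12,1$ with probabilities $\gamma,1-2\gamma,\gamma$. The stage cost is zero.
- $\xi_{n+i}=\frac12$. The stage cost is $(1+u_ix_{n+i})/2$, where $u_i\equiv\operatorname{sign}(\zeta_{n+i}-\frac12)\in\{-1,0,1\}$.
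- $\xi_{2n+i}$ is uniform on $\{0,1\}$. The stage cost is $(1-u_i\sigma_i)/2$, where $\sigma_i\equiv\operatorname{sign}(\zeta_{2n+i}-\frac12)$.

Assumption 1 holds with $L=4$, and the total cost is $n+\frac12\sum_iu_i(x_{n+i}-\sigma_i)$. A perturbation of size less than $\frac12$ cannot change $\sigma$.

*The game.* Every point of $Y$ is at distance at least $\frac12$ from $0$ or from $1$. Thus Lemma EC.3(i) applies to $\ell=(1-\gamma)^{-n}\mathbb I\{\|\xi_{1:n}-z_{1:n}\|_\infty<\frac12\}$. Under any $\epsilon'$-perturbation, $\log\ell(\xi,\zeta_{1:n})\ge n^{1/4}$. Hence $\Pr(\tau>n)\le\exp(-n^{1/4}/4)$. On the event $\{\tau\le n\}$, the informed rule $x^\xi_{n+i}=\sigma_i$ costs exactly $n$. It follows that $\Phi(b,\epsilon')\le n+1$ for large $n$.

*The sample robust problem.* Form disjoint groups of $M=\lfloor n^{1/8}\rfloor$ sample paths. Call a group *good* if its uncertainty sets share a history over the first $n$ stages, and its sign vectors $\sigma^j$ differ pairwise in at least $n/4$ coordinates. The first condition fails only if both $0$ and $1$ occur in the group at one of these stages. So a group fails to be good with probability at most $nM^2\gamma^2+M^2e^{-n/8}=o(1)$. By Markov's inequality, with probability at least $3/4$, at least a third of the sample paths lie in good groups.

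Fix a decision rule, and let $R_j\equiv\sup_{\zeta\in\mathcal U^j}F(x,\zeta)-n$. Choosing $u=0$ shows that $R_j\ge0$. Consider a good group in which the $R_j$ have mean $\bar R$. The set $S$ of its members with $R_j\le2\bar R$ has at least $M/2$ elements.

We now use the standard lower-bound argument for prediction with experts (Cesa-Bianchi and Lugosi 2006). Follow the shared history, and then draw $u$ uniformly from $\{-1,1\}^n$. The decisions $x_{n+i}$ are the same for all $j\in S$, and $\mathbb E[u_ix_{n+i}]=0$. By the symmetry of $u$,

$$2\bar R\ge\tfrac12\,\mathbb E\max_{j\in S}\sum_iu_i\sigma_i^j.$$

Sudakov minoration for Bernoulli processes (Talagrand 2014, Chapter 5) states that, for $k$ vectors in $[-1,1]^n$ at pairwise Euclidean distance at least $a$, such an expected maximum is at least a universal constant times $\min\{a\sqrt{\log k},a^2\}$. Taking $a=\sqrt n$ shows that $\bar R$ is at least a constant times $\sqrt{n\log n}$. Averaging over all sample paths proves the proposition. □

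**Remark EC.1.** Modify the instance so that $\xi_{2n+1}=\dots=\xi_{3n}$ is a single fair bit, and impose the hard constraints $x_{n+1}=\dots=x_{2n}$. The value of the game is still at most $n+1$: play $\sigma_1$ if $\tau\le n$, and $0$ otherwise. Now split the sample into pairs. About half of the pairs share a history over the first $n$ stages and have opposite signs. In such a pair, the $R_j$ have mean at least $\frac n4(|x_{n+1}-1|+|x_{n+1}+1|)=\frac n2$. The gap is therefore of order $T$.

## EC.4. Proof of Theorem 2 from Section 4.2

Divide the horizon into $n=\lfloor T/m\rfloor$ blocks of $m$ stages and a remainder. Write $\xi^{(i)}$ and $\zeta^{(i)}$ for the $i$th blocks. The cost incurred in a block differs by at most $\rho$ from the cost of the same decisions in the $m$-stage problem, since only the first stage is affected. By mixing, the sequence $(\xi^{(i)})$ is stationary and ergodic.

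Theorem 1 with $s=N^{1/4}$ and the Borel–Cantelli lemma reduce (4) to bounds on $\Phi$. We prove these in Sections EC.4.1 and EC.4.2.

### EC.4.1. The lower bound

Fix $m$-stage $\epsilon$-perturbations $K$ and $K'$, and $\theta\in[0,1]$ with $\theta I(K)<mR$. Requiring a strict inequality does not change the supremum in (3). Perturb the blocks independently given $\xi$. Use $K$ on the first $n_1=\lfloor\theta n\rfloor$ blocks, $K'$ on the other blocks, and any $\epsilon$-perturbation on the remainder. The budget is $b=\log N-2\log T$.

Let $Q$ be the output distribution of $K$. By Lemma EC.3(ii) with $q=Q^{\otimes n_1}$ and the ergodic theorem, with probability tending to one,

$$\imath_{mn_1}\le\sum_{i\le n_1}\log\frac{K(\zeta^{(i)}\mid\xi^{(i)})}{Q(\zeta^{(i)})}+\log T\le n_1I(K)+o(T)\le b-\log T.$$

Lemma EC.3(iii) gives $\Pr(\tau\le mn_1)\to0$. Thus, over the first $n_1$ blocks, every informed rule has the expected cost of its component $x^0$, up to an $o(T)$ term that does not depend on the rule.

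Consider a block $i\le n_1$, and let $H=(\zeta^{(1)},\dots,\zeta^{(i-1)})$. Given $H$, the rule $x^0$ acts on this block as an $m$-stage rule $x^H$. By Assumption 2, the conditional distribution of $H$ given $\zeta^{(i)}$ is at most $\Gamma$ times its unconditional distribution. Apply Lemma EC.1 on horizon $m$, with these two distributions as $\nu$ and $\pi$. It yields

$$V(K)\le\mathbb E[F(\bar x,\zeta^{(i)})]\le\mathbb E[F(x^H,\zeta^{(i)})]+3\sqrt{m\log\Gamma}.$$

Next, consider a block $i>n_1$. Given $\xi$ and the earlier realized blocks, the informed rule is an $m$-stage rule, and $\zeta^{(i)}\sim K'(\cdot\mid\xi^{(i)})$. Its expected $m$-stage cost is therefore at least $W(K')$.

Summing over the blocks gives

$$\liminf\frac{\Phi(b,\epsilon)}T\ge\frac{\theta V(K)+(1-\theta)W(K')-\rho}m-3\sqrt{\frac{\log\Gamma}m}.$$

Taking the supremum over $K$, $K'$, and $\theta$ proves the first inequality in (4).

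### EC.4.2. The upper bound

*Step 1: A price for information.* The function $V$ is concave in $K$, and $I$ is convex in $K$. Hence $\phi_m(\cdot,\epsilon')$ is concave. It is also nondecreasing with values in $[0,1]$, so it has a supergradient $\lambda_0\in[0,1/R]$ at $R$. Let $\beta\equiv\phi_m(R,\epsilon')-\lambda_0R$, so that $\phi_m(R',\epsilon')\le\beta+\lambda_0R'$ for all $R'\ge0$.

Fix $\lambda>\lambda_0$. Taking $\theta=1$ and $\theta=0$ in (3) shows that every $m$-stage $\epsilon'$-perturbation satisfies

$$V(K)-\lambda I(K)\le m\beta,\qquad W(K)\le m\beta.\tag{EC.3}$$

*Step 2: Two rules for one block.* In this step, the horizon is $m$. Fix $\delta\in(0,1]$ with $\epsilon+2\delta\le\epsilon'$, and let $A(\xi)\equiv\{z\in Y_\delta^m:\|z-\xi\|\le\epsilon'\}$. Let $\mathcal K$ be the set of kernels that are supported on $A(\xi)$ and depend on $\xi$ only through $A(\xi)$. This is a compact convex set in finite dimension.

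Define $w(\xi)\equiv\min_x\max_{z\in A(\xi)}F(x,z)$. By the minimax theorem, $\mathbb E[w(\xi)]=W(K)$ for some $K\in\mathcal K$. So $\mathbb E[w(\xi)]\le m\beta$.

The minimax theorem and (EC.3) also give a rule $x^\circ$ with

$$\mathbb E[F(x^\circ,\zeta)]-\lambda I(K)\le m\beta\qquad\text{for all }K\in\mathcal K.\tag{EC.4}$$

We dualize this inequality as in rate-distortion theory (Csiszár 1974). Choose a probability vector $q$ on $Y_\delta^m$ that maximizes the mean of

$$a(\xi)\equiv\lambda\log\sum_{z\in A(\xi)}q(z)e^{F(x^\circ,z)/\lambda}.$$

A maximizer exists by upper semicontinuity. For this $q$, the function $a$ is finite almost surely and takes finitely many values. The optimality condition in the direction of the point mass at $z$ is

$$\mathbb E\Big[\mathbb I\{z\in A(\xi)\}\,e^{(F(x^\circ,z)-a(\xi))/\lambda}\Big]\le1\qquad\text{for all }z\in Y_\delta^m.\tag{EC.5}$$

The kernel $K(z\mid\xi)=q(z)\mathbb I\{z\in A(\xi)\}e^{(F(x^\circ,z)-a(\xi))/\lambda}$ belongs to $\mathcal K$, after modification on a null set. It satisfies

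$$\lambda I(K)\le\lambda\,\mathbb E\log\frac{K(\zeta\mid\xi)}{q(\zeta)}=\mathbb E[F(x^\circ,\zeta)]-\mathbb E[a(\xi)].$$

By (EC.4), $\mathbb E[a(\xi)]\le m\beta$.

*Step 3: The full horizon.* Take any $T$-stage $(\epsilon+\delta)$-perturbation and the budget $\log N$. Let $z^{(i)}\in A(\xi^{(i)})$ be the rounding of $\zeta^{(i)}$. Let $x^0$ apply $x^\circ$ to each rounded block. Let $x^\xi$ apply a minimizer for $w(\xi^{(i)})$ to the $i$th rounded block.

By (EC.5) and Assumption 2, Lemma EC.3(i) applies at stage $km$ to

$$\ell_k\equiv\Gamma^{-k}\prod_{i\le k}\mathbb I\{z^{(i)}\in A(\xi^{(i)})\}\,e^{(F(x^\circ,z^{(i)})-a(\xi^{(i)}))/\lambda}.$$

With probability at least $1-1/T$, we therefore have $\log\ell_k\le\imath_{km}+2\log T$ for all $k\in[n]$.

Let $k\in\{0,\dots,n\}$ be the largest index with $km<\tau$. Then $\imath_{km}\le\log N$, where $\imath_0\equiv0$. Block $k+1$ and the remainder together cost at most $2m$, and the later blocks use $x^\xi$. On the above event, the total cost is thus at most

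$$\lambda(\log N+2\log T+n\log\Gamma)+\max_{0\le k\le n}\Big[\sum_{i\le k}a(\xi^{(i)})+\sum_{k<i\le n}w(\xi^{(i)})\Big]+2m+\rho n+LT\delta.$$

The maximum does not depend on the perturbation. Since $a$ and $w$ are bounded with means at most $m\beta$, the ergodic theorem bounds its expectation by $nm\beta+o(T)$. Hence

$$\limsup\frac{\Phi(\log N,\epsilon+\delta)}T\le\beta+\lambda\Big(R+\frac{\log\Gamma}m\Big)+\frac\rho m+L\delta.$$

Combine this with Theorem 1, and let $\delta\downarrow0$ and $\lambda\downarrow\lambda_0$. This proves the last inequality in (4).

*Step 4: Existence of the limit.* Let $\overline\phi(\epsilon)$ and $\underline\phi(\epsilon)$ be the upper and lower limits of $\phi_m(R,\epsilon)$ as $m\to\infty$. Both are nondecreasing. For $\epsilon<\epsilon'$, (4) gives

$$\overline\phi(\epsilon)\le\liminf\frac{\hat J_N}T\le\limsup\frac{\hat J_N}T\le\underline\phi(\epsilon')\le\overline\phi(\epsilon').$$

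At every continuity point of $\overline\phi$, it follows that $\underline\phi=\overline\phi$ and that $\hat J_N/T$ converges to this value. If $\Gamma=1$ and $\rho=0$, then (4) with $m=1$ identifies the limit at every continuity point of $\phi_1(R,\cdot)$. Monotone functions have countably many discontinuities, which completes the proof. □

### EC.4.3. Technical details of Example 1

Here $\Gamma=1$ and $\rho=0$, and $\phi_1$ is constant over $\epsilon\in[\frac12,1)$. By (4), the limit is $\phi_1$ for every such radius. The clairvoyant robust cost is $W_1=\frac45\cdot\frac14+\frac15\cdot\frac12=0.3$.

Consider the perturbation that fixes $0$ and $1$, and sends $\frac12$ to either endpoint with equal probability. It has $V=\frac12$ and $I=\frac45\log2$. This shows that $\phi_1\ge\min\{0.5,\,0.3+R/(4\log2)\}$.

For the converse, take any $K$ and let $\chi=\Pr(\zeta=\frac12)$. The function

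$$\ell(\xi,z)=\mathbb I\{|\xi-z|\le\epsilon\}\;2^{\mathbb I\{\xi\ne1/2\}}\;4^{-\mathbb I\{z=1/2\}}$$

has mean at most one for each $z$. Lemma EC.3(i) and Jensen's inequality give $I(K)\ge(\frac45-2\chi)\log2$. The decision $x=\frac12$ gives

$$V(K)\le\frac{1-\chi}2\le0.3+\frac{I(K)}{4\log2}.$$

Substituting this bound and $V(K)\le\frac12$ into (3) gives the matching upper bound. □

## EC.5. Proof of Theorem 3 from Section 5.1

In this section, the constants in $O(\cdot)$ depend only on $d$, $L$, and $p$. We take $\epsilon_0\le\frac14$ small enough that $r\ge\max\{1,\frac12\log(1/\epsilon)\}$ for all $\epsilon\le\epsilon_0$.

### EC.5.1. Preliminary estimates

Let $p_t$ be the density of $\xi_{1:t}$, and let $S_t\equiv-\log p_t(\xi_{1:t})$. The stationary density is positive and Lipschitz. So $\log p_t$ is $O(1)$-Lipschitz in each scalar coordinate.

The chain $(\xi_{t-1},\xi_t)$ satisfies Doeblin's condition. For such chains, a sum of $t$ values of a bounded function deviates from its mean by more than $O(1+u\sqrt t)$ with probability at most $2e^{-u^2}$ (Glynn and Ormoneit 2002). Hence, for each $t\le T$,

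$$|S_t-th|=O(\sqrt{T\log T})\quad\text{with probability at least }1-1/T.\tag{EC.6}$$

Concatenating decision rules gives $J^*_{m+k}\le J^*_m+J^*_k+1$. Conversely, take a rule for $m+k$ stages, and replace each $x_t$ with $t\ge m+2$ by its conditional expectation given $\xi_{m+1:m+k}$. By the Markov property, the result depends only on $\xi_{m+1:t-1}$. By Jensen's inequality, the expected costs of the stages $t\ge m+3$ do not increase. Thus $J^*_{m+k}\ge J^*_m+J^*_k-2$.

A comparison on each path gives $|J^{\rm PI}_{m+k}-J^{\rm PI}_m-J^{\rm PI}_k|\le1$. By Fekete's lemma, $v^*$ and $v^{\rm PI}$ exist, and

$$|J^*_m-mv^*|\le2,\qquad|J^{\rm PI}_m-mv^{\rm PI}|\le1.\tag{EC.7}$$

We also need a near-optimal rule that tolerates perturbations.

**Lemma EC.4.** *For every horizon $t$, there is a rule $\bar x$ such that $\mathbb E[F(\bar x,\zeta)]\le tv^*+O(1+\epsilon^{1/4}t)$ for every random path $\zeta$ with $\|\zeta-\xi_{1:t}\|\le2\epsilon$.*

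**Proof.** Let $\sigma=\sqrt\epsilon$, and first consider a horizon $m\le\epsilon^{-1/4}$, so that $m^2\sigma\le1$. Let $g(\xi,\cdot)$ be the density obtained by adding independent uniform noise on $[-\sigma,\sigma]$ to each scalar coordinate of $\xi$ and reflecting at $0$ and $1$. The function $g$ is symmetric and vanishes at distances greater than $\sigma$. If $\|\zeta-\xi\|\le2\epsilon$, then $g(\zeta,\cdot)$ and $g(\xi,\cdot)$ are within $md\sigma$ in total variation.

Take a rule $x$ with expected cost at most $J_m^*+1$, and define $\bar x(\zeta)=\int x(y)g(\zeta,y)\,dy$. This rule is non-anticipative because $g$ is a product over the stages. By Jensen's inequality,

$$F(\bar x,\zeta)\le\int F(x,y)g(\zeta,y)\,dy+Lm\sigma\le\int F(x,y)g(\xi,y)\,dy+dm^2\sigma+Lm\sigma.$$

By symmetry, $\int p_m(\xi)g(\xi,y)\,d\xi\le e^{O(m\sigma)}p_m(y)$. So the right-hand side has mean at most $mv^*+O(1)$. For a general horizon, concatenate such rules over blocks of length $\lfloor\epsilon^{-1/4}\rfloor$ and at most one shorter block. □

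### EC.5.2. The upper bound on the optimal value

We apply Theorem 1 with $\delta=\epsilon^2$, for which its error terms are $O(\omega T)$. Let $\epsilon'=\epsilon+\epsilon^2$. For a large constant $C_1$, let

$$t=\min\Big\{T,\ \big\lceil t^*+C_1\big(\epsilon T+\sqrt{T\log T}\big)\big\rceil\Big\}.$$

Consider any $\epsilon'$-perturbation with the budget $\log N$, and suppose that $t<T$. Lemma EC.3(i) applies to

$$\ell(\xi,z_{1:t})=\frac{\mathbb I\{\|\xi_{1:t}-z_{1:t}\|\le\epsilon'\}}{(2\epsilon')^{dt}\,p_t(\xi_{1:t})}.$$

Together with (EC.6), it shows that with probability at least $1-2/T$,

$$\imath_t\ge S_t+dt\log\frac1{2\epsilon'}-\log T\ge tr-d\epsilon T-O(\sqrt{T\log T})>\log N.$$

On this event, $\tau\le t$.

Let both $x^0$ and $x^\xi$ follow the rule of Lemma EC.4 through stage $t$. After stage $t$, let $x^\xi$ take decisions that are optimal under perfect information for $\xi_{t+1:T}$. Whether or not $t<T$, (EC.7) shows that this informed rule has expected cost at most $tv^*+(T-t)v^{\rm PI}+O(1+\epsilon^{1/4}T)$. Therefore, with probability at least $1-e^{-2s^2}$,

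$$\hat J_N\le t^*v^*+(T-t^*)v^{\rm PI}+O(\omega T).\tag{EC.8}$$

### EC.5.3. A uniform lower bound, and parts (a) and (b)

We claim that with probability at least $1-e^{-2s^2}$, every decision rule satisfies

$$\hat J_N(x)\ge\mathbb E_{\mathbb P}\Big[\sum_{t'\le t^*}F_{t'}(x,\xi)\Big]+(T-t^*)v^{\rm PI}-O(\omega T).\tag{EC.9}$$

Part (b) follows from (EC.8) and (EC.9). So does part (a), because the expectation in (EC.9) is at least $t^*v^*-3$ by (EC.7).

To prove the claim, we construct a perturbation that preserves the true distribution and leaks about $r$ nats per stage. For a large constant $C_2$, let

$$t=\Big[\big\lfloor t^*-C_2\big(\sqrt\epsilon\,T+\sqrt{T\log T}\big)\big\rfloor\Big]_+.$$

Let $\psi(\xi)$ be the perfect-information cost of the $(T-t)$-stage problem on the path $\xi_{t+1:T}$. If $t=0$, then $\hat J_N(x)\ge\frac1N\sum_j\psi(\hat\xi^j)$, and (EC.9) follows from (EC.7) and McDiarmid's inequality. Suppose from now on that $t\ge1$.

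*Step 1: The perturbation.* Partition $[0,1]$ into intervals of length $\Delta=1/\lceil\epsilon^{-2}\rceil$, and $[0,1]^{dt}$ into the corresponding cells. Let $\epsilon_1=\epsilon-\Delta$. Starting from $\xi_{1:t}$, perform one Metropolis step in each of the $dt$ scalar coordinates in turn. Each step proposes a uniform increment in $[-\epsilon_1,\epsilon_1]$. It accepts with probability $\min\{1,p_t(\text{new})/p_t(\text{old})\}$, where $p_t=0$ outside the cube.

Let $K(z\mid\xi)$ be the probability of ending in cell $z$. Each step preserves $\mathbb P_t$, so the mean of $K(z\mid\xi)$ is $Q(z)\equiv\mathbb P_t(z)$. Moreover, every point of a cell with $K(z\mid\xi)>0$ is within $\epsilon$ of $\xi_{1:t}$.

*Step 2: The information it leaks.* Let $H=H(\xi,z)$ be the number of coordinates that end in their initial interval. At each step, three events have probability $O(\epsilon)$: the proposal leaves $[0,1]$; it stays in $[0,1]$ but is rejected; it lands in the initial interval. Thus $\mathbb E H=O(\epsilon T)$, and $H\le\sqrt\epsilon\,T$ except with probability $O(\sqrt\epsilon)$.

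Given the earlier steps, a coordinate ends in a prescribed interval other than its initial one with probability at most $\Delta/(2\epsilon_1)$. Hence, whenever $K(z\mid\xi)>0$,

$$K(z\mid\xi)\le\Big(\frac\Delta{2\epsilon_1}\Big)^{dt-H},\qquad Q(z)\ge\Delta^{dt}p_t(\xi_{1:t})\,e^{-O(\epsilon t)}.$$

Note that $\log(2\epsilon_1/\Delta)=O(r)$. By (EC.6), except with probability $1/T+O(\sqrt\epsilon)$ over $(\xi,z)$,

$$\log\frac{K(z\mid\xi)}{Q(z)}\le S_t+dt\log\frac1{2\epsilon_1}+H\log\frac{2\epsilon_1}\Delta+O(\epsilon t)\le tr+O\big(r\sqrt\epsilon\,T+\sqrt{T\log T}\big).$$

For $C_2$ large, the right-hand side is at most $\log N-2\log T$.

Let $\hat Q(z)=\frac1N\sum_jK(z\mid\hat\xi^j)$. Apply Lemma EC.2 with $B=N/T^2$ and $k_z(\xi)=K(z\mid\xi)\mathbb I\{K(z\mid\xi)\le BQ(z)\}$. Since $\hat Q\ge\hat\mu$, we obtain

$$\mathbb E\sum_z[Q(z)-\hat Q(z)]_+\le\sum_z\big(Q(z)-\mu(z)\big)+\frac1T\le\frac2T+O(\sqrt\epsilon).\tag{EC.10}$$

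*Step 3: The bound.* If $K(z\mid\hat\xi^j)>0$ and $y\in z$, then the path $(y,\hat\xi^j_{t+1:T})$ belongs to $\mathcal U^j$. Under any rule, its cost after stage $t$ is at least $\psi(\hat\xi^j)-1$. Average over $z\sim K(\cdot\mid\hat\xi^j)$, over $y\sim\mathbb P_t(\cdot\mid z)$, and over $j$. This shows that every rule satisfies

$$\hat J_N(x)\ge\mathbb E_{\mathbb P}\Big[\sum_{t'\le t}F_{t'}(x,\xi)\Big]+D-1,\qquad D\equiv\frac1N\sum_j\psi(\hat\xi^j)-t\sum_z[Q(z)-\hat Q(z)]_+.$$

The variable $D$ does not depend on $x$, and it changes by at most $T/N$ when one sample path is replaced. By (EC.7) and (EC.10), $\mathbb ED\ge(T-t)v^{\rm PI}-O(1+\sqrt\epsilon\,T)$. McDiarmid's inequality and $t^*-t=O(\omega T)$ now give (EC.9).

### EC.5.4. Part (c)

This part holds for every data set. If its range of $t$ is nonempty, then $t^*=(\log N)/r$. The $t$-stage histories of the paths in $\bigcup_j\mathcal U^j$ form a set of volume at most $N(2\epsilon)^{dt}$. By (EC.6), the probability of this set is at most

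$$\frac1T+N(2\epsilon)^{dt}e^{-th+O(\sqrt{T\log T})}=\frac1T+e^{-(t-t^*)r+O(\sqrt{T\log T})}.$$

Since $r\ge1$ and $t-t^*\ge C\sqrt{T\log T}$, this is at most $2/T$ when $C$ is large enough. □
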